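# Two-Sided Bounds on the Undetected Error Rate of the Bounded Distance Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Dolinar used union bounds to estimate the undetected error rate $P_u$ of the bounded distance decoder on the AWGN channel. We show how far those bounds can be lowered, for every binary code of length $n$ and decoding radius $r_d$ of order $\sqrt n$. Let $\varepsilon(s)$ be the average fraction of the sphere of radius $s$ around a codeword that lies outside its Voronoi cell. If the noise variance $\sigma^2$ is of constant order and $r_d^2\ge n\sigma^2$, an explicit functional of $\varepsilon$ gives $P_u$ to within a factor $O(n^4)$. The worst value of $P_u$ over all noise levels is $\sup_{s\ge r_d}(r_d/s)^n\varepsilon(s)$, again to within a polynomial factor.

## I. Introduction

A receiver that acts on what it decodes needs a guarantee on how often it accepts a wrong codeword. The guarantee should hold at the design Signal to Noise Ratio (SNR), and also when the link is worse than planned. An upper bound supplies such a guarantee, but only a matching lower bound shows how much has been given away.

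The Bounded Distance (BD) decoder outputs the nearest codeword if that codeword is within $r_d$ of the received vector, and otherwise declares a failure. Andrews and Dolinar [1] split its undetected error rate as $P_u=P_u^<+P_u^>$, according to whether the noise is shorter or longer than $r_d$, and applied a union bound to each part. The first part counts errors of the Maximum Likelihood (ML) decoder, and its bound is the one used in the sphere bound [2]. The second part is special to the BD decoder.

Han et al. [3] give upper and lower bounds when the decoding spheres are disjoint, in which case the union bound is exact. The bounds of [4, 5] are achievability results for other incomplete decoders, and the lower bounds of [6] concern ML decoding. We know of no matching upper and lower bounds on $P_u$ for an arbitrary code whose decoding spheres overlap.

We prove such bounds, up to a polynomial factor, when $\sigma^2$ and $r_d^2/n$ are of constant order and $r_d^2\ge n\sigma^2$. The last condition holds whenever the total word error rate is small. In this range, the bound of [1] on $P_u^>$ adds at most a polynomial loss to the loss already present in the sphere bound. We also determine, up to a polynomial factor, the worst $P_u$ over all SNRs. That result is in the spirit of the McEliece–Swanson bound for Reed–Solomon codes [7].

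The proofs use two classical ideas: the reflection principle for Brownian motion [8], and averaging over a random shift, as in the Elias–Bassalygo bound.

## II. Performance Bounds

The code consists of $M\ge2$ distinct, equally likely vectors in $\{\pm1\}^n$, with $n\ge5$. It need not be linear. We write $\mathbf x_0$ for the transmitted codeword, over which all probabilities are averaged, and $\mathbf x_j$ for the others. Let $\mathbf N_t$ have independent zero-mean Gaussian components of variance $t$. The received vector is $\mathbf y=\mathbf x_0+\mathbf N_T$, where $T=\sigma^2$, and $r_j=\|\mathbf y-\mathbf x_j\|$.

Let $\omega$ be a uniformly random unit vector. Let $s_j\in[1,\infty]$ be the distance at which the ray $\mathbf x_0+s\omega$ meets the hyperplane bisecting $\mathbf x_0$ and $\mathbf x_j$. Then $L(s)=\#\{j:s_j\le s\}$ counts the other codewords that are at least as close as $\mathbf x_0$ to the point $\mathbf x_0+s\omega$. Put
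$$\varepsilon_\ell(s)=\Pr(L(s)\ge\ell),\qquad \varepsilon=\varepsilon_1,\qquad U(s)=\mathbb E\,L(s)=\sum_{\ell\ge1}\varepsilon_\ell(s).$$
These functions are nondecreasing, vanish for $s\le1$, and depend only on the code. The function $U$ is the union bound on $\varepsilon$. In terms of the distance distribution $A_w$ and the regularized incomplete beta function,
$$U(s)=\sum_{0<w<s^2}\frac{A_w}{2}\,I_{1-w/s^2}\Big(\frac{n-1}2,\frac12\Big).$$

Let $\Omega_n$ be the volume of the unit ball and $S_n(s)$ the area of the sphere of radius $s$. Define
$$g_t(s)=(2\pi t)^{-n/2}e^{-s^2/2t},\qquad p_t(s)=S_n(s)g_t(s),\qquad \phi_t(s)=\Pr(\|s\omega+\mathbf N_t\|\le r_d).$$
The ML word error rate is $P_{ML}(\sigma)=\int_0^\infty p_T\,\varepsilon\,ds$. The bounds of [1] on $P_u^<$ and $P_u^>$ are
$$B^<=\int_0^{r_d}p_T(s)U(s)\,ds,\qquad B^>=\sum_{j\ne0}\Pr(r_j\le r_d<r_0).$$

Think of the noise as the endpoint of a Brownian path. The following kernel measures the chance that the path visits radius $s$ and still ends within $r_d$:
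$$\kappa(s)=\frac1\sigma\int_0^Tp_t(s)\,\phi_{T-t}(s)\,dt .$$
It does not depend on the code. Our estimates are in terms of
$$\Gamma=\sup_s\kappa(s)\varepsilon(s),\qquad \Gamma^*=\sup_{s\ge r_d}(r_d/s)^n\varepsilon(s).$$

Fix $\Lambda\ge1$. The positive constants $C,c$ depend only on $\Lambda$ and may change from line to line. We will use the condition
$$\sigma^2,\ r_d^2/n\in[1/\Lambda,\Lambda].\tag{A}$$

**Theorem 1.** *For every code, $\sigma$ and $r_d$, we have $P_u\ge\Gamma/2\pi$. If (A) holds and $r_d^2\ge n\sigma^2$, then $P_u\le Cn^4\,\Gamma$.*

**Theorem 2.** *If $r_d^2/n\in[1/\Lambda,\Lambda]$, then for every code*
$$c\,n^{-3/2}\,\Gamma^*\le\sup_{\sigma>0}P_u\le Cn^4\,\Gamma^*.$$

**Theorem 3.** *If (A) holds and $r_d^2\ge n\sigma^2$, then $B^>\le Cn^4(P_u+B^<)$ for every code.*

Under the conditions of Theorem 3, the bound $B^<+B^>$ is therefore tight to within a polynomial factor whenever $B^<$ is. It is also tight in this sense whenever $B^>\ge2Cn^4B^<$.

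We use three elementary facts.

1. The function $\phi_t(s)$ is nonincreasing in $s$. The function $g_t(s)$ increases with $t$ up to $t=s^2/n$ and then decreases.
2. For any fixed $\mathbf z$, the density of $\|\mathbf z+\mathbf N_t\|$ is at most $t^{-1/2}$. Indeed, a noncentral $\chi$ density is a mixture of central ones, each at most 1 (see [9]). In particular, $\kappa$ is continuous and $\kappa\le2$.
3. Let $\mu(s)=\max_{t\le T}s\,p_t(s)$. For $s^2\le nT$ this is a constant no larger than $\sqrt n$, and for larger $s$ it equals $s\,p_T(s)$. Hence $-\mu'(s)=(s^2/T-n)^+p_T(s)\ge0$.

### The lower bound

Suppose $\mathbf z=\mathbf x_0+s\omega$ is at least as close to some $\mathbf x_j$ as to $\mathbf x_0$, and let $\mathbf y=\mathbf z+\mathbf N_{T-t}$. Then $r_j\le r_d$ with probability at least $\phi_{T-t}(s)$.

Reflection in the bisector maps $\{r_0<r_j\le r_d\}$ into $\{r_j<r_0,\ r_j\le r_d\}$. It does not lower the density of $\mathbf y$, because $\mathbf z$ is on the side of $\mathbf x_j$. So the second set has probability at least $\phi_{T-t}(s)/2$, and each of its points is an undetected error. The noise $s\omega+\mathbf N_{T-t}$ therefore causes an undetected error with probability at least $\varepsilon(s)\phi_{T-t}(s)/2$.

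Let $q$ be the density of this noise. Write $\mathbf N_T=\mathbf N_t+\mathbf N_{T-t}$ with independent terms. Given $\mathbf N_T=\mathbf u$, the first term is Gaussian with variance $t(T-t)/T$ per component. Bayes' rule and Fact 2 give
$$p_t(s)\,q(\mathbf u)\le\frac{\sigma}{\sqrt{t(T-t)}}\;g_T(\|\mathbf u\|).\tag{1}$$
Hence $\tfrac12\varepsilon(s)p_t(s)\phi_{T-t}(s)\le\sigma P_u/\sqrt{t(T-t)}$. Integrating over $0<t<T$ gives $\kappa(s)\varepsilon(s)\le2\pi P_u$, which is the first claim of Theorem 1.

### Two lemmas

The first lemma shows that many competitors at one radius force errors at a smaller radius. Put $b=8\sqrt n$.

**Lemma 1.** *If $0<s'\le s$, and $m\ge1$ and $\ell\ge b(s/s')^n$ are integers, then $\varepsilon_{m\ell}(s)\le b\,\varepsilon_m(s')$.*

*Proof.* Let $\mathcal N_a(\mathbf y)$ count the codewords within $a$ of $\mathbf y$. Ranking them by distance shows that the average of $\varepsilon_m$ over the ball of radius $a$ is
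$$\bar\varepsilon_m(a)=\frac1{M\Omega_na^n}\int(\mathcal N_a-m)^+\,d\mathbf y.\tag{2}$$
Take $a=2^{1/n}s$. By monotonicity, $\bar\varepsilon_m(s')\le\varepsilon_m(s')$ and $\bar\varepsilon_{m\ell}(a)\ge\varepsilon_{m\ell}(s)/2$.

Let $\eta=\sqrt{a^2-s'^2}$, and consider balls of radii $s'$ and $\eta$ whose centers are $a$ apart. Their intersection contains a double cone with base radius $h=s'\eta/a$ and total height
$$s'+\eta-a=\frac{2s'\eta}{s'+\eta+a}\ge0.8\,h.$$
Since $\Omega_{n-1}/\Omega_n\ge\sqrt{n/2\pi}$, its volume is at least $\Omega_nh^n/(4\sqrt n)$. The volume of the intersection does not decrease when the centers move closer.

So if $\xi$ is uniform in the ball of radius $\eta$, then
$$\mathbb E\,\mathcal N_{s'}(\mathbf y+\xi)\ge\theta\,\mathcal N_a(\mathbf y),\qquad \theta=\frac{(s'/a)^n}{4\sqrt n}\ge\frac1\ell .$$
Jensen's inequality and translation invariance now give
$$\int(\mathcal N_{s'}-m)^+\ge\int(\theta\mathcal N_a-m)^+\ge\theta\int(\mathcal N_a-m\ell)^+ .$$
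By (2), $\bar\varepsilon_m(s')\ge\bar\varepsilon_{m\ell}(a)/(4\sqrt n)$, and the lemma follows. ∎

The second lemma shows that $\kappa$ decays fast enough to pay for this change of radius.

**Lemma 2.** *If (A) holds and $r_d^2\ge nT$, then $s^{n-3}\kappa(s)$ is nonincreasing for $s\ge r_d$, and $\mu(s)\le Cn^2\kappa(s)$ for $1\le s\le r_d$.*

*Proof.* Let $J_u(s)=\int_0^ug_{u-t}(s)\phi_t(s)\,dt$, so that $\kappa(s)=S_n(s)J_T(s)/\sigma$. Take $s>s'\ge r_d$. Brownian motion started at radius $s$ reaches radius $s'$ with probability $(s'/s)^{n-2}$ [8]. Let $\nu$ be the law of the hitting time, a measure with this total mass.

The strong Markov property gives $g(s)=\nu*g(s')$ and $\phi(s)=\nu*\phi(s')$, with convolution in time. Hence $J(s)=\nu*\nu*J(s')$. By Fact 1, $J_u(s')$ is nondecreasing for $u\le T$, because $T\le s'^2/n$. So $J_T(s)\le(s'/s)^{2n-4}J_T(s')$, which proves the first claim.

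For the second claim, let $t^*=\min(T,s^2/n)$ and take $1-\frac1n\le t/t^*\le1-\frac1{2n}$. Since $s^2/t^*\le Cn$, we have $p_t(s)\ge c\,p_{t^*}(s)=c\,\mu(s)/s$. With $v=T-t$, we also have
$$s^2+nv\le r_d^2+t^*,\qquad 2s\sqrt v\ge t^*.$$
For a standard Gaussian vector $\mathbf Z$, the event $\{Z_1\le-1,\ \|\mathbf Z\|^2\le n\}$ has probability at least $c$. On this event, $s^2+2s\sqrt v\,Z_1+v\|\mathbf Z\|^2\le r_d^2$. Thus $\phi_v(s)\ge c$, and
$$\kappa(s)\ge c\,\frac{t^*}{ns}\,\mu(s)\ge c\,n^{-2}\mu(s).\qquad∎$$

### Crossing the bisectors

Assume (A) and put the origin at $\mathbf x_0$. The far half of any other codeword's decoding sphere consists of undetected errors. It has volume at least $e^{-Cn}$ and lies within $C\sqrt n$ of the origin, so $P_u\ge e^{-Cn}$.

We call a term *negligible* if, for any given $C'$, a choice of constant in its definition makes it smaller than $e^{-C'n}$. Such a term can be absorbed into $P_u$, even after multiplication by $2^n$ and by a power of $n$.

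Let $D_j$ be the region decoded as $\mathbf x_j$. Let $H_j$ be the bisector, at distance $a\ge1$ from the origin. For $\mathbf y\in D_j$, the coordinate $y_1$ in the direction of $\mathbf x_j$ lies in $[a,2a+r_d]$.

Let $\gamma_t$ be the one-dimensional Gaussian density of variance $t$, and let $\bar\Phi$ be the standard Gaussian tail. Then
$$\int_0^T\gamma_t(a)\gamma_{T-t}(y_1-a)\,dt=\bar\Phi(y_1/\sigma)\ge\frac{T}{y_1+\sigma}\,\gamma_T(y_1).$$
The equality holds because both sides have Laplace transform $e^{-y_1\sqrt{2\lambda}}/2\lambda$ in $T$. The inequality is the standard bound $\bar\Phi(x)\ge\gamma_1(x)/(x+1)$. The other coordinates convolve exactly, so
$$g_T(\|\mathbf y\|)\le\frac{2a+r_d+\sigma}{T}\int_0^T\!\!\int_{H_j}g_t(\|\mathbf z\|)\,g_{T-t}(\|\mathbf y-\mathbf z\|)\,d\mathbf z\,dt .$$

On $H_j$ we have $\mathbf z=s_j\omega$ and $d\mathbf z=S_n(s_j)(s_j/a)\,d\omega$, where $d\omega$ is the uniform probability measure. Integrating over $D_j$ and summing over $j$ gives
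$$P_u\le C\sqrt n\;\mathbb E\sum_jX_j,\qquad X_j=\int_0^Ts_j\,p_t(s_j)\Pr(s_j\omega+\mathbf N_{T-t}\in D_j\mid\omega)\,dt.\tag{3}$$
Here $X_j=0$ if $s_j=\infty$. We bound the terms in two ways.

First, the point $s_j\omega$ is at distance $s_j$ from $\mathbf x_j$, so
$$X_j\le\sigma s_j\kappa(s_j)\le T\mu(s_j).\tag{4}$$
In particular, the terms with $s_j>s_{\max}=C\sqrt n$ are negligible, and we discard them.

Second, let $u_k=2^{k/n}r_d$ for $k\in\mathbb Z$, and call $(u_{k-1},u_k]$ *shell $k$*. Since the regions $D_j$ are disjoint, the probabilities in (3) for the terms in shell $k$ sum to at most
$$\int\max_{u_{k-1}\le s\le u_k}g_{T-t}(\|\mathbf y-s\omega\|)\,d\mathbf y=1+\frac{u_k-u_{k-1}}{\sqrt{2\pi(T-t)}}.$$
So for $u_{k-1}\le s_{\max}$, however many terms the shell contains,
$$\sum_{j:\ s_j\text{ in shell }k}X_j\le C\mu(u_{k-1}).\tag{5}$$

### The upper bound

**Lemma 3.** *Assume (A). Let $K:(0,\infty)\to(0,2]$ be continuous, and suppose that*

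- *(a) $s^{n-3}K(s)$ is nonincreasing for $s\ge r_d$;*
- *(b) $\kappa\le CK$ on $[1,s_{\max}]$;*
- *(c) $\mu\le Cn^2K$ on $[1,r_d]$.*

*Then $P_u\le Cn^4G$, where $G=\sup_sK(s)\varepsilon(s)$.*

*Proof.* We first show that
$$K(s)\varepsilon_\ell(s)\le16b^2G/\ell\qquad\text{if }s\ge r_d\text{ and }\ell\le2b(s/r_d)^n.\tag{6}$$
This is immediate if $\ell\le2b$ or $\ell\ge2^n$. Otherwise, put $s'=s(2b/\ell)^{1/n}$, so that $s'\ge\max(r_d,s/2)$. Lemma 1 gives $\varepsilon_\ell(s)\le b\,\varepsilon(s')$, and (a) gives $K(s)\le8(2b/\ell)K(s')$. Multiplying proves (6).

Call a shell $k\ge1$ *crowded* if $L(u_k)\ge b2^k$. We split $\mathbb E\sum_j X_j$ into three parts.

*Shells with $k\le0$.* Shell $k$ is occupied with probability at most $\varepsilon(u_k)$, and only $O(n\log n)$ of these shells have $u_k>1$. Fact 3 gives $-(\ln\mu)'\le s/T$, so $\mu(u_{k-1})\le C\mu(u_k)$. By (5) and (c), this part is at most $Cn^3(\log n)\,G$.

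*Crowded shells.* There are $O(n)$ shells between $r_d$ and $s_{\max}$. By Lemma 1, each is crowded with probability at most $b\,\varepsilon(r_d)$. Also $\mu(u_{k-1})\le\mu(r_d)$. By (5) and (c), this part is at most $Cn^{7/2}G$.

*The remaining shells.* Order the crossings as $s_{(1)}\le s_{(2)}\le\cdots$, so that $\Pr(s_{(\ell)}\le s)=\varepsilon_\ell(s)$. If $s_{(\ell)}$ lies in an uncrowded shell $k\ge1$, then
$$\ell<b2^k\le2b(s_{(\ell)}/r_d)^n.$$
So $s_{(\ell)}$ lies in the half-line $R_\ell$ of radii to which (6) applies. Since $K$ decreases continuously to zero there, applying (6) at the largest $s$ with $K(s)\ge x$ gives
$$\Pr\big(s_{(\ell)}\in R_\ell,\ K(s_{(\ell)})\ge x\big)\le\frac{16b^2G}{\ell x}.$$
Integrating from a negligible $x_0=e^{-Cn}$ up to 2, we get
$$\mathbb E\big[K(s_{(\ell)});\,s_{(\ell)}\in R_\ell\big]\le x_0+Cn^2G/\ell.\tag{7}$$
By (4) and (b), $X_j\le C\sqrt n\,K(s_j)$. Summing (7) over $\ell<2^n$ bounds this part by $Cn^{7/2}G$ plus a negligible term.

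Substituting the three parts into (3) proves the lemma. ∎

By Lemma 2 we may take $K=\kappa$ when $r_d^2\ge nT$. This completes the proof of Theorem 1.

### The worst noise level

Direct integration gives $\int_0^\infty g_t(s)\,dt=2s/((n-2)S_n(s))$. This is harmonic away from the origin, so its average over a ball avoiding the origin equals its value at the center. Hence, for $s\ge r_d$,
$$\int_0^\infty p_t(s)\,dt=\frac{2s}{n-2},\qquad\int_0^\infty\phi_t(s)\,dt=\frac{2s^2}{n(n-2)}\Big(\frac{r_d}s\Big)^n.\tag{8}$$

For the lower bound of Theorem 2, regard $\sigma\kappa(s)$ as a function of $T$. It is the convolution of the two integrands in (8), so its total mass is at least $4s^3n^{-3}(r_d/s)^n$.

Normalized as a density in $t$, the function $g_t(d)$ has mean $d^2/(n-4)$. The function $\phi_t(s)$ is a mixture of these with $d\le2s$. By Markov's inequality, at least half the mass of the convolution lies in $T\le10s^2/(n-4)$.

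Theorem 1 gives $\sigma\kappa(s)\varepsilon(s)\le2\pi\sqrt T\,\sup_\sigma P_u$ for every $T$. Integrating over that range of $T$ yields
$$\sup_\sigma P_u\ge c\,n^{-3/2}(r_d/s)^n\varepsilon(s).$$

For the upper bound, note that a single cap at $s=\max(r_d,2\sqrt n)$ gives $\Gamma^*\ge e^{-Cn}$. There are three ranges of $T$.

- If $T$ exceeds a large constant $T_1$, then $P_u\le2^n\Omega_nr_d^n(2\pi T)^{-n/2}\le\Gamma^*$.
- If $r_d^2/n\le T\le T_1$, apply Lemma 3, with a larger $\Lambda$, to $K(s)=\min(1,(r_d/s)^n)$. Then $G=\Gamma^*$, and (a) and (c) are clear. Condition (b) follows from $\kappa\le2$ when $s\le r_d$, and from $p_t(s)\le\sqrt n/s$ and (8) when $s>r_d$.
- If $T<r_d^2/n$, then $P_u^<\le\varepsilon(r_d)\le\Gamma^*$. By Fact 1, $P_u^>$ is at most its value at $T=r_d^2/n$.

This proves Theorem 2.

### The union bound

Inequalities (3) and (4) did not use the disjointness of the $D_j$. They therefore hold with $D_j$ replaced by $\{r_j\le\min(r_0,r_d)\}$ and $P_u$ replaced by $B^<+B^>$. Omitting negligible terms here and below,
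$$B^<+B^>\le C\sqrt n\int_0^{r_d}\mu\,dU+Cn\int_{r_d}^\infty\kappa\,dU.\tag{9}$$

We first compare $U(r_d)$ with $B^<$. The cap of weight $w$ covers a fraction of the sphere proportional to $\int_{\sqrt w/s}^1(1-x^2)^{(n-3)/2}dx$. Fix a small constant $\delta>0$. If $\sqrt w>(1-\delta)r_d$, this fraction is at most $(2\delta)^{(n-1)/2}$ at $s=r_d$, which is negligible.

For the other weights, take $(1-\delta/n)r_d\le s\le r_d$. Then
$$1-\sqrt w/s\ge(1-2/n)(1-\sqrt w/r_d).$$
Rescaling $1-x$ in the integral shows that the fraction at $s$ is at least $(1-2/n)^{(n-1)/2}\ge c$ times the fraction at $r_d$. Also $p_T(s)\ge p_T(r_d)/e$. Integrating over this interval of $s$ gives
$$\mu(r_d)U(r_d)=r_d\,p_T(r_d)U(r_d)\le CnB^<.\tag{10}$$
Integration by parts, with Fact 3 and (10), bounds the first integral in (9) by $CnB^<$.

For the second integral, let $s\ge r_d$ and $\ell_0=\lceil b(s/r_d)^n\rceil$. By (6) with $K=\kappa$,
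$$\kappa(s)\sum_{\ell<\ell_0}\varepsilon_\ell(s)\le Cn^2\Gamma .$$
By Lemma 1,
$$\sum_{\ell\ge\ell_0}\varepsilon_\ell(s)\le\ell_0\sum_{m\ge1}\varepsilon_{m\ell_0}(s)\le\ell_0\,b\,U(r_d).$$
The left side vanishes unless $s\le2r_d$. In that range Lemma 2 gives $\kappa(s)\le8(r_d/s)^n\kappa(r_d)$.

Using $\kappa(r_d)\le\sigma\mu(r_d)/r_d$, inequality (10), and $\Gamma\le2\pi P_u$, we obtain
$$\kappa(s)U(s)\le Cn^2(P_u+B^<)\qquad(s\ge r_d).$$
Integrating over the level sets of $\kappa$, as in (7), bounds the second integral in (9) by $Cn^3(P_u+B^<)$. This proves Theorem 3.

## III. Examples

**The (8,4) extended Hamming code.** The simulations in [1] show that $B^>$ is visibly loose only where $P_u^>$ is small. As $r_d\to\infty$ at fixed $\sigma$, each of the 15 caps tends to a hemisphere, while their union tends to $15/16$ of the sphere. So $B^>/P_u^>\to8$, but in this limit $B^>$ is far below $B^<$.

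Theorem 3 shows that, under its conditions and up to a polynomial factor, every code behaves this way. The factor $Cn^4$ is too large to be numerically useful for this code or for the (128,64) code of [1], and we have not tried to optimize it. The lower bound $\Gamma/2\pi$ has no unspecified constant.

**Low SNR.** The condition $r_d^2\ge n\sigma^2$ cannot simply be dropped from Theorem 1. Inequality (1) implies
$$\Gamma\le\pi\Pr(\|\mathbf N_T\|\le r_d)\le\pi\,\Omega_nr_d^n(2\pi T)^{-n/2}.$$
For a code with disjoint decoding spheres, it follows that
$$P_u/\Gamma\ge\pi^{-1}(M-1)\,e^{-(2\sqrt n+r_d)^2/2T}.$$
This is exponentially large for an asymptotically good code, a small constant $r_d^2/n$ and a large constant $T$.

**A guarantee at every SNR from one ML error rate.** Let $\psi(\lambda)=(\lambda-1-\ln\lambda)/2$, and fix a design noise variance $\tau^2$. Since $\varepsilon$ is nondecreasing, $P_{ML}(\tau)\ge\varepsilon(s)\Pr(\|\mathbf N_{\tau^2}\|\ge s)$. Stirling's formula then gives
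$$\varepsilon(\tau\sqrt{\lambda n})\le C\sqrt n\,e^{n\psi(\lambda)}P_{ML}(\tau)\qquad(1\le\lambda\le3.5).\tag{11}$$
On this interval $\psi(\lambda)\le\frac12\ln\lambda$. So for $r_d^2=n\tau^2$, Theorem 2 shows that every code satisfies
$$\sup_\sigma P_u\le Cn^{9/2}\big(P_{ML}(\tau)+3.5^{-n/2}\big).\tag{12}$$
No weight enumerator is needed.

The improvement over [1] can be exponential. Take any code of rate 1/2 and let $a^2=0.751n$. For a codeword $\mathbf x$, consider the ball of squared radius $0.66n$ around $0.7\,\mathbf x$. All but a vanishing fraction of it lies both within $a$ of $\mathbf x$ and in the ball $\|\mathbf y\|^2\le1.151n$. By (2) and the Cauchy–Schwarz inequality on the latter ball,
$$1+2U(a)\ge\frac{\int\mathcal N_a^2}{M\Omega_na^n}\ge(1-o(1))\Big(\frac{2\cdot0.66^2}{1.151\cdot0.751}\Big)^{n/2}.$$
The base exceeds 1.007. So with $\sigma=\tau$, $\tau^2>0.751$ and $r_d^2=n\tau^2$, the bound of [1] grows exponentially for every rate-1/2 code.

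This range includes all $E_b/N_0$ from 0.19 dB, just above the Shannon limit, to 1.24 dB. Good codes have exponentially small $P_{ML}(\tau)$ there. By (12), their $P_u$ is exponentially small at every SNR.

**The best codes.** Let $W$ be the binary-input AWGN channel with variance $\tau^2$. Suppose the code rate $R$ lies strictly between its critical rate and its capacity. Suppose also that its random coding exponent $E$ at this rate is at most $\psi(2)\approx0.153$ nats, as is the case near capacity.

We use two standard facts [10]. First, some codes of rate $R$ have $P_{ML}(\tau)\le e^{-nE+o(n)}$. Second, the symmetric channels
$$V_\rho(y|x)\propto W(y|x)^{\frac1{1+\rho}}\Big(\sum_{x'=\pm1}W(y|x')^{\frac1{1+\rho}}\Big)^{\rho}$$
have capacity decreasing strictly and continuously in $\rho$, and the one with capacity $R$ has $D(V_\rho\|W)=E$.

For that channel, write $\mathbb E(Y-X)^2=\lambda_0\tau^2$. We claim that at radius $r_d^2=n\lambda_0\tau^2$,
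$$\min_{\text{codes of rate}\,\ge R}\ \sup_\sigma P_u=e^{-n(E-\psi(\lambda_0))+o(n)}.\tag{13}$$

For the lower bound, let $h$ be the differential entropy of $V_\rho(\cdot|x)$. Expanding $D(V_\rho\|W)$ gives
$$\tfrac12\ln(2\pi e\lambda_0\tau^2)-h=E-\psi(\lambda_0).$$
Fix $\delta>0$ and increase $\rho$ slightly. By the strong converse, nearest-codeword decoding on the new channel fails with probability tending to 1, for every code of rate at least $R$.

Typical outputs of this channel have density at most $e^{-n(h-\delta)}$ and lie within $s=\tau\sqrt{n(\lambda_0+\delta)}$ of $\mathbf x_0$. So the error region within that radius has average volume at least $\frac12e^{n(h-\delta)}$, and
$$\varepsilon(s)\ge\bar\varepsilon_1(s)\ge e^{-n(E-\psi(\lambda_0)+O(\delta))}.$$
Theorem 2 now gives the lower bound in (13), on letting $\delta\to0$.

The same estimate forces $\psi(\lambda_0)\le E$. It also forces $\lambda_0\ge1$, since otherwise no code could reach exponent $E$ on $W$.

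For the upper bound, take codes that reach exponent $E$, and choose $\lambda_1\in[\lambda_0,2]$ with $\psi(\lambda_1)=E$. Bound $\varepsilon$ by (11) for $\lambda_0\le\lambda\le\lambda_1$, and by 1 for larger $\lambda$. Since $\psi(\lambda)-\frac12\ln\lambda$ decreases on $[1,2]$, we get $\Gamma^*\le e^{-n(E-\psi(\lambda_0))+o(n)}$. Theorem 2 then gives (13).

In this range, therefore, every code sequence that attains the ML reliability function at noise level $\tau$ also has the best possible worst-case undetected error exponent at this radius.
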